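\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eqdef}{\doteq}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathsf{TV}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\atmix}{t^{\sharp}_{\mathsf{mix}}}
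\newcommand{\hatmix}{\widehat{t}^{\,\sharp}_{\mathsf{mix}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\Ce}{C_{\mathsf{erg.}}}
\newcommand{\Cue}{C_{\mathsf{u.erg.}}}

\title{An Elementary Proof of the Sample Complexity Bounds\\
for the Average-Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolfer and Alquier bounded the length of a single trajectory that suffices to
estimate the average-mixing time of a countable-state Markov chain. Their
theorem treats ergodic and uniformly ergodic chains by two different arguments,
each resting on concentration theory for dependent variables. We derive both
parts from one inequality for empirical distributions, which has no mixing
assumption and follows from conditioning, convexity and Markov's inequality.
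The proof is self-contained and retains the original constants under uniform
ergodicity. Under general ergodicity, it also lowers the explicit dependence on
the inverse accuracy from quartic to quadratic.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Average-mixing time;
$\beta$-mixing; empirical distribution; method of mixtures.}

\tableofcontents

\section{Introduction}
\label{section:introduction}

The average-mixing time $\atmix(\xi)$ of a Markov chain is the number of steps
needed for the distance to equilibrium, averaged over a stationary starting
state, to drop to $\xi$. Rarely visited states have little influence on it,
although they can determine the worst-case mixing time $\tmix$. \citet{wa}
showed that this makes a statistical difference. Their main result
\citep[Theorem~3.5]{wa} gives a trajectory length beyond which a plug-in
estimator $\hatmix(\xi)$ satisfies
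\begin{equation}
\label{eq:goal}
  \atmix(\xi(1+\eps)) \leq \hatmix(\xi) \leq \atmix(\xi(1-\eps))
\end{equation}
with probability at least $1-\delta$. This length does not involve the smallest
stationary probability, and it can be finite on an infinite state space.

The estimator is simple, but its analysis calls on a good deal of theory. For
ergodic chains, it uses the covariance inequality of \citet{rio}, the
independent-block lemma of \citet{yu}, and Hoeffding's inequality. For uniformly
ergodic chains, it uses three results of \citet{paulin}: a variance bound in
terms of the pseudo-spectral gap, a comparison of that gap with $\tmix$, and a
bounded-differences inequality obtained from Marton couplings. In both cases,
mixing estimates must also be transferred to the chain of pairs of observations.

In this paper, we replace all of these tools by one elementary lemma. It says
that an empirical distribution is almost as close to a given target as is the
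average of the conditional laws of the observations. The two parts of the
theorem then differ only in a short estimate of that average.

\subsection{Related work}
\label{section:related-work}

\subsubsection{Inference of mixing parameters}

Estimation of the worst-case mixing time of a reversible chain from one
trajectory was studied by \citet{hsu2019}. The average-mixing time appears in
\citet{munch}, and the problem of estimating it was first treated by \citet{wa},
whose proof is the only one we know. We keep their estimator and two of their
elementary reductions, both reproved below: the triangle inequality leading to
the empirical distribution of pairs, and the final union bound over lags.
\citet{judd} obtained lower bounds which, in certain parameter ranges, match the
uniformly ergodic upper bound up to logarithmic factors. They observed that the
general ergodic upper bound has a further factor $(\xi\eps)^{-2}$, and left open
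whether it reflects looseness in that bound.

\subsubsection{Empirical distributions and exponential inequalities}

Total variation bounds for empirical distributions on countable spaces were
given by \citet{berend} for independent samples, and by \citet{kontorovich} and
\citet{paulin} for Markov chains. These works bound the expected error and
prove concentration around it. We bound an exponential moment directly.

The devices we combine are known. The exponential supermartingale for counts is
in \citet{freedman}, and the sub-Gaussian lower tail of sums of non-negative
variables is in \citet{maurer}. Splitting a sum into residue classes and
recombining them by convexity goes back to \citet[Section~5]{hoeffding}.
Conditioning on a delayed past was used for mixing processes by \citet{agarwal}
and \citet{abeles}. Randomizing the parameter of an exponential inequality is
the method of mixtures \citep{robbins}; with a Gaussian parameter,
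\citet{hsu2012} used it to bound quadratic forms of sub-Gaussian vectors. Much
more general comparison results hold for centered sub-Gaussian vectors
\citep{vanhandel}, but we have only a one-sided hypothesis and do not use them.
Finally, our treatment of uniform ergodicity uses the contraction of
\citet{dobrushin} as it is used in perturbation bounds for stationary
distributions \citep{seneta}. To our knowledge, Lemma~\ref{lemma:empirical} and
its application to this problem are new.

\subsection{Main contributions}
\label{section:contributions}

\subsubsection{One argument for both ergodicity regimes}

We prove (Theorem~\ref{theorem:main}) that \eqref{eq:goal} holds with
probability at least $1-\delta$ for a trajectory length of order
\begin{equation*}
  \frac{r+\atmix(\xi(1-\eps))}{\xi^2\eps^2}
  \left(\calJ_{\infty,\xi(1-\eps)}+\log\frac{2\atmix(\xi)}{\delta}\right),
\end{equation*}
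where $\calJ_{\infty,\xi(1-\eps)}$ is the entropic term defined in
Section~\ref{section:notation}. One may take
$r=\atmix\bigl(\xi\eps\delta/(12\atmix(\xi))\bigr)$ for every ergodic chain, and
$r=\tmix$ for a uniformly ergodic one. These two choices give the two parts of
the theorem of Wolfer and Alquier in full (Corollary~\ref{corollary:wa}). No
concentration, covariance, coupling or spectral result is invoked.

\subsubsection{A smaller bound under general ergodicity}

The first choice of $r$ gives more than the original statement. The factor
$(\xi\eps)^{-4}$ becomes $(\xi\eps)^{-2}$, so the extra factor noted by
\citet{judd} can be removed. The sum of mixing coefficients and the auxiliary
H\"older exponent also disappear.

\subsection{Notation and setting}
\label{section:notation}

Our notation follows \citet{wa}. We write $\bbN=\set{1,2,\dots}$,
$a_+=\max\set{a,0}$, and $e_x$ for the point mass at $x$. For distributions
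$\mu,\nu$ and a bounded function $f$ on a countable set, we put
$\mu[f]\eqdef\sum_z\mu(z)f(z)$ and
\begin{equation*}
  \tv{\mu-\nu}\eqdef\frac12\sum_z|\mu(z)-\nu(z)|=\sum_z(\mu(z)-\nu(z))_+,
  \qquad
  \nrm{\mu}_{1/2}\eqdef\Bigl(\sum_z\sqrt{\mu(z)}\Bigr)^2 .
\end{equation*}
We observe a segment $X_1,\dots,X_n$ of a stationary Markov chain
$(X_t)_{t\in\bbZ}$ on a countable space $\calX$. Its transition matrix $P$ is
ergodic (irreducible, aperiodic and positive recurrent), with stationary
distribution $\pi$. The average and worst-case distances to equilibrium are
\begin{equation*}
  \beta(t)\eqdef\sum_{x}\pi(x)\tv{e_xP^t-\pi},
  \qquad
  d(t)\eqdef\sup_x\tv{e_xP^t-\pi}.
\end{equation*}
For $\xi>0$, let $\atmix(\xi)\eqdef\min\set{t\in\bbN\colon\beta(t)\leq\xi}$.
This is non-increasing in $\xi$, and finite because $\beta(t)\to0$ for an
ergodic chain. When $P$ is uniformly ergodic, that is, when $d(t)$ decays
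geometrically, $\tmix\eqdef\min\set{t\in\bbN\colon d(t)\leq1/4}$ is finite too.
For every distribution $\mu$, the identity
$\mu P^t-\pi=\sum_x(\mu(x)-\pi(x))(e_xP^t-\pi)$ gives the usual contraction
\begin{equation}
\label{eq:contraction}
  \tv{\mu P^t-\pi}\leq 2d(t)\,\tv{\mu-\pi}.
\end{equation}
Lastly, $Q^{(s)}(x,x')\eqdef\pi(x)P^s(x,x')$ is the law of $(X_1,X_{1+s})$, and
\begin{equation*}
  \calJ_\infty^{(s)}\eqdef\nrm{Q^{(s)}}_{1/2},
  \qquad
  \calJ_{\infty,\xi}\eqdef\max_{1\leq s\leq\atmix(\xi)}\calJ_\infty^{(s)}.
\end{equation*}

\subsection{Outline}

Section~\ref{section:empirical} states the inequality for empirical
distributions. Section~\ref{section:estimation} applies it to the coefficients
$\beta(s)$ and then to the average-mixing time.
Section~\ref{section:implications} recovers the bounds of Wolfer and Alquier in
their original form. Appendix~\ref{section:proofs} contains the complete proofs
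of Lemma~\ref{lemma:empirical} and Theorem~\ref{theorem:beta}.

\section{Deviation of the empirical distribution}
\label{section:empirical}

The following lemma assumes neither stationarity, nor mixing, nor the Markov
property.

\begin{lemma}[Empirical distribution versus conditional laws]
\label{lemma:empirical}
Let $m,k\in\bbN$, and let $Z_1,\dots,Z_m$ be random elements of a countable set
$\calZ$, adapted to a filtration $(\calF_i)_{i\in\bbZ}$. Let $\nu_i$ be the
conditional law of $Z_i$ given $\calF_{i-k}$, and put
\begin{equation*}
  \hQ\eqdef\frac1m\sum_{i=1}^m e_{Z_i},
  \qquad
  \bQ\eqdef\frac1m\sum_{i=1}^m\nu_i .
\end{equation*}
For every fixed distribution $Q$ on $\calZ$ with $\nrm{Q}_{1/2}<\infty$ and
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation*}
  \tv{\hQ-Q}\leq\tv{\bQ-Q}
  +\sqrt{\frac km}\left(\sqrt{\nrm{Q}_{1/2}}+\sqrt{2\log(1/\delta)}\right).
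\end{equation*}
\end{lemma}

\begin{proof}[Proof sketch]
Total variation can be computed from the symbols that were observed too rarely,
so only lower tails of counts matter. These are sub-Gaussian, and capping $\bQ$
at $Q$ makes their variance proxies deterministic. We do not know in advance
which symbols are in deficit, so we test a random set of symbols and average
over that set. Section~\ref{proof:empirical} gives the full proof.
\end{proof}

\begin{remark}
For an independent sample from $Q$ and $k=1$, we have $\bQ=Q$. The lemma then
gives, up to a factor of $2$, the bound usually derived from a variance
computation and McDiarmid's inequality.
\end{remark}

\section{Estimation from a single trajectory}
\label{section:estimation}

\subsection{Estimation of \texorpdfstring{$\beta$}{beta}-mixing coefficients}

Fix a lag $s<n$, and write $Y_i\eqdef X_{1+(i-1)s}$ for $i\in\bbZ$ and
$m\eqdef\lfloor(n-1)/s\rfloor$. Since
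$\beta(s)=\tv{Q^{(s)}-\pi\otimes\pi}$, its plug-in estimator is
\begin{equation}
\label{eq:estimator}
  \hbeta(s)\eqdef\tv{\hQ-\hpi\otimes\hpi},
  \qquad\text{where}\quad
  \hQ\eqdef\frac1m\sum_{i=1}^m e_{(Y_i,Y_{i+1})},
  \quad
  \hpi\eqdef\frac1m\sum_{i=1}^m e_{Y_i}.
\end{equation}
With $\hbeta(s)\eqdef0$ for $s\geq n$, this is exactly the estimator of
\citet{wa}.

\begin{theorem}[$(\alpha,\delta)$-PAC bound]
\label{theorem:beta}
Let $\alpha,\delta\in(0,1)$ and $s,r\in\bbN$, with
$\calJ_\infty^{(s)}<\infty$. Suppose that
\begin{equation*}
  \text{\textup{(i)}}\quad\beta(r)\leq\frac{\alpha\delta}{12}
  \qquad\text{or}\qquad
  \text{\textup{(ii)}}\quad d(r)\leq\frac14 .
\end{equation*}
Then $|\hbeta(s)-\beta(s)|\leq\alpha$ with probability at least $1-\delta$,
provided that
\begin{equation*}
  n\geq1+\frac{r+2s}{\alpha^2}
  \max\set{72\,\calJ_\infty^{(s)},\ 4608\log\frac2\delta}.
\end{equation*}
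\end{theorem}

\begin{proof}[Proof sketch]
We apply Lemma~\ref{lemma:empirical} to the pairs $(Y_i,Y_{i+1})$, conditioning
each on the past at least $r$ steps earlier. Under (i), the term
$\tv{\bQ-Q^{(s)}}$ has mean at most $\beta(r)$. Under (ii), it is at most half
of the error we are bounding, up to a boundary term, and can be moved to the
left-hand side. Section~\ref{proof:beta} gives the full proof.
\end{proof}

The delay $r$ enters only the analysis. The numerical constants are chosen to
agree with those of Wolfer and Alquier and have not been optimized.

\subsection{Estimation of the average-mixing time}

The estimator is the first lag at which $\hbeta$ reaches the threshold,
\begin{equation*}
  \hatmix(\xi)\eqdef\min\bigl\{s\in\bbN\colon\hbeta(s)\leq\xi\bigr\}.
\end{equation*}

\begin{theorem}
\label{theorem:main}
Let $\xi,\eps,\delta\in(0,1)$, with $\calJ_{\infty,\xi(1-\eps)}<\infty$. Let
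$r\in\bbN$ satisfy
\begin{equation*}
  \text{\textup{(i)}}\quad\beta(r)\leq\frac{\xi\eps\delta}{12\,\atmix(\xi)}
  \qquad\text{or}\qquad
  \text{\textup{(ii)}}\quad d(r)\leq\frac14 .
\end{equation*}
Then \eqref{eq:goal} holds with probability at least $1-\delta$, provided that
\begin{equation}
\label{eq:length}
  n\geq1+\frac{r+2\,\atmix(\xi(1-\eps))}{\xi^2\eps^2}
  \max\set{72\,\calJ_{\infty,\xi(1-\eps)},\
  4608\log\frac{2\,\atmix(\xi)}{\delta}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $T_-=\atmix(\xi(1+\eps))$ and $T_+=\atmix(\xi(1-\eps))$. The lags
$1,\dots,T_--1$ and $T_+$ are at most $T_+$, and there are
$T_-\leq\atmix(\xi)$ of them. Apply Theorem~\ref{theorem:beta} to each, with
$\alpha=\xi\eps$ and with $\delta/\atmix(\xi)$ in place of $\delta$. With
probability at least $1-\delta$, we have $|\hbeta(s)-\beta(s)|\leq\xi\eps$ at
all of these lags. On this event, $\hbeta(s)\geq\beta(s)-\xi\eps>\xi$ for
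$s<T_-$, and $\hbeta(T_+)\leq\beta(T_+)+\xi\eps\leq\xi$. Hence
$T_-\leq\hatmix(\xi)\leq T_+$.
\end{proof}

\section{Implications for countable and finite spaces}
\label{section:implications}

\subsection{The theorem of Wolfer and Alquier}

It remains to check that each of the original hypotheses implies
\eqref{eq:length}. The first one involves, for $p\in[1,\infty)$, the quantities
\begin{equation*}
  \calB_p\eqdef\sum_{t=0}^{n-2}\beta(t)^{1/p},
  \qquad
  \calJ_p^{(s)}\eqdef\Bigl(\sum_{z}Q^{(s)}(z)^{(1-1/p)/2}\Bigr)^2,
  \qquad
  \calJ_{p,\xi}\eqdef\max_{1\leq s\leq\atmix(\xi)}\calJ_p^{(s)},
\end{equation*}
where $z$ ranges over the support of $Q^{(s)}$.

\begin{corollary}[{\citealp[Theorem~3.5]{wa}}]
\label{corollary:wa}
Let $\xi,\eps,\delta\in(0,1)$, $\Ce=96$ and $\Cue=3\sqrt2$. Then \eqref{eq:goal}
holds with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
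\item $P$ is ergodic,
$C_{\eps,\xi}\eqdef\inf_{p\geq1}\calB_p\calJ_{p,\xi(1-\eps)}<\infty$, and
\begin{equation*}
  n\geq1+\Ce^2\Bigl[\atmix(\xi(1-\eps))+\atmix(\eta)\Bigr]
  \frac{1+C_{\eps,\xi}}{\xi^4\eps^4}\log\frac{4\,\atmix(\xi)}{\delta},
\end{equation*}
where $\eta\eqdef\xi^2\eps^2\delta'/(\Ce\log(8/\delta'))$ and
$\delta'\eqdef\delta/(2\,\atmix(\xi))$.
\item $P$ is uniformly ergodic, $\calJ_{\infty,\xi(1-\eps)}<\infty$, and
\begin{equation*}
  n\geq1+4\tmix\frac{1+2\ceil{\log_2\frac1{\xi(1-\eps)}}}{\xi^2\eps^2}
  \max\set{\Cue^2\calJ_{\infty,\xi(1-\eps)},\
  1152\log\frac{4\tmix\ceil{\log_2(1/\xi)}}{\delta}}.
\end{equation*}
\end{enumerate}
Moreover, the first statement remains true with $\xi^2\eps^2$ in place of
$\xi^4\eps^4$.
\end{corollary}

\begin{proof}
\emph{Case 1.} The delay $r=\atmix(\eta)$ satisfies condition (i) of
Theorem~\ref{theorem:main}. Let $x_0$ maximize $\pi$. Both marginals of
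$Q^{(s)}$ equal $\pi$, so for every $z\neq(x_0,x_0)$,
\begin{equation*}
  Q^{(s)}(z)\leq1-\pi(x_0)\leq1-\sum_x\pi(x)^2=\beta(0).
\end{equation*}
As $\beta(0)^{1/p}\leq\calB_p$, each such $z$ in the support satisfies
$Q^{(s)}(z)^{1/2}\leq\calB_p^{1/2}\,Q^{(s)}(z)^{(1-1/p)/2}$. Summing, and
bounding the term of $(x_0,x_0)$ by $1$, we get
\begin{equation*}
  \sqrt{\calJ_\infty^{(s)}}\leq1+\sqrt{\calB_p\calJ_p^{(s)}},
  \qquad\text{whence}\qquad
  \calJ_{\infty,\xi(1-\eps)}\leq2(1+C_{\eps,\xi}).
\end{equation*}
The maximum in \eqref{eq:length} is therefore at most
$4608(1+C_{\eps,\xi})\log(4\,\atmix(\xi)/\delta)$. Since $2\cdot4608=96^2$, the
hypothesis implies \eqref{eq:length}, even with $\xi^2\eps^2$ in place of
$\xi^4\eps^4$.

\emph{Case 2.} The delay $r=\tmix$ satisfies condition (ii). Iterating
\eqref{eq:contraction} gives $\beta(j\tmix)\leq d(j\tmix)\leq2^{-j}$, so
$\atmix(u)\leq\tmix\ceil{\log_2(1/u)}$ for $u\in(0,1)$. Use this at
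$u=\xi(1-\eps)$ and $u=\xi$. Since $4\Cue^2=72$ and $4\cdot1152=4608$, the
hypothesis implies \eqref{eq:length}.
\end{proof}

\subsection{Finite space}

\begin{corollary}[{\citealp[Corollary~4.1]{wa}}]
If $\calX$ is finite, the second statement of Corollary~\ref{corollary:wa} holds
for every ergodic $P$ with $|\calX|^2$ in place of
$\calJ_{\infty,\xi(1-\eps)}$.
\end{corollary}

\begin{proof}
A finite ergodic chain is uniformly ergodic, and
$\calJ_\infty^{(s)}\leq|\calX|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Comparison with prior results}

Write $\alpha=\xi\eps$. In the general ergodic case, \citet{wa} bound the error
of the whole sample by the average of the errors of its blocks. The block length
then needs a factor $\alpha^{-2}$ to make each block accurate, and the number of
blocks needs another for Hoeffding's inequality. This is the source of the
fourth power. Lemma~\ref{lemma:empirical} treats the whole sample at once and
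incurs the factor $\alpha^{-2}$ only once. It also bypasses their bounds on the
mean absolute deviation \citep[Theorems~3.1 and~3.3]{wa}, which we neither use
nor reprove.

The explicit factor $\alpha^{-2}$ in \eqref{eq:length} agrees with the lower
bound of \citet[Theorem~4.1]{judd}. Under condition (i), however, the delay $r$
itself depends on $\alpha$ and $\delta$, as does $\atmix(\eta)$ in the original
bound. We do not claim that this dependence is optimal.

\section{Conclusion}

Both known sample complexity bounds for the average-mixing time follow from one
inequality for arbitrary adapted sequences. Mixing is used only afterwards, to
show that an average of conditional laws is close to equilibrium. This takes a
first-moment bound under ergodicity and one contraction step under uniform
ergodicity. It remains to determine how the optimal trajectory length depends on
the decay of $\beta$ when the chain is not uniformly ergodic.

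\appendix

\section{Proofs}
\label{section:proofs}

\subsection{Proof of Lemma~\ref{lemma:empirical}}
\label{proof:empirical}

Define, pointwise on $\calZ$,
\begin{equation*}
  W\eqdef\min\{Q,\bQ\},\qquad U\eqdef W-\hQ,\qquad\sigma\eqdef\sqrt{kQ/m}.
\end{equation*}
Since $Q-\hQ=(Q-\bQ)_++U$, we have
\begin{equation}
\label{eq:deficit}
  \tv{\hQ-Q}\leq\tv{\bQ-Q}+\sum_zU(z)_+ ,
\end{equation}
and it suffices to bound the last sum.

\paragraph{Step 1: a fixed test function.}
Let $g\colon\calZ\to[0,\infty)$ have finite support, and put
$D_i\eqdef\nu_i[1-e^{-g}]-g(Z_i)$. This variable is bounded and
$\calF_i$-measurable. Writing $v=\nu_i[1-e^{-g}]$, we have
\begin{equation*}
  \bbE\bigl[e^{D_i}\mid\calF_{i-k}\bigr]=e^{v}(1-v)\leq1 .
\end{equation*}
Let $S_j$ be the sum of the $D_i$ with $1\leq i\leq m$ and $i\equiv j\pmod k$.
Successive conditioning gives $\bbE e^{S_j}\leq1$, so by convexity
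\begin{equation}
\label{eq:convexity}
  \bbE\exp\Bigl(\frac mk\bigl(\bQ[1-e^{-g}]-\hQ[g]\bigr)\Bigr)
  =\bbE\exp\Bigl(\frac1k\sum_{j=1}^kS_j\Bigr)
  \leq\frac1k\sum_{j=1}^k\bbE e^{S_j}\leq1 .
\end{equation}
Because $g\geq0$, we have $1-e^{-g}\geq\max\{0,\,g-g^2/2\}$. Hence, pointwise,
\begin{equation*}
  \bQ\,(1-e^{-g})\geq W(1-e^{-g})\geq Wg-Qg^2/2 .
\end{equation*}
Substitute this into \eqref{eq:convexity} and take $g=kh/m$. For every finitely
supported $h\geq0$, we obtain
\begin{equation}
\label{eq:one-sided}
  \bbE\prod_z\exp\Bigl(h(z)U(z)-\tfrac12h(z)^2\sigma(z)^2\Bigr)\leq1 .
\end{equation}

\paragraph{Step 2: a random test function.}
Fix $\lambda>0$ and a finite subset $F$ of the support of $Q$. For $z\in F$, put
$a_z\eqdef\lambda\sigma(z)$ and $\theta_z\eqdef a_z/(1+a_z)$. Independently over
$z\in F$, and independently of the data, set $h(z)=\lambda/\theta_z$ with
probability $\theta_z$, and $h(z)=0$ otherwise. Set $h=0$ outside $F$. Averaging
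\eqref{eq:one-sided} over $h$ gives
\begin{equation*}
  \bbE\prod_{z\in F}\bigl(1-\theta_z+\theta_ze^{y_z}\bigr)\leq1,
  \qquad\text{where}\quad
  \theta_zy_z=\lambda U(z)-\frac{a_z^2}{2\theta_z}
  =\lambda U(z)-\frac{a_z+a_z^2}{2}.
\end{equation*}
Each factor is at least $1-\theta_z=1/(1+a_z)\geq e^{-a_z}$. By convexity, it is
also at least $e^{\theta_zy_z}$. Using the first bound when $U(z)\leq0$ and the
second otherwise,
\begin{equation*}
  1-\theta_z+\theta_ze^{y_z}\geq\exp\bigl(\lambda U(z)_+-a_z-a_z^2/2\bigr).
\end{equation*}
Since $\sum_z\sigma(z)=\sqrt{k\nrm{Q}_{1/2}/m}$ and $\sum_z\sigma(z)^2=k/m$, it
follows that
\begin{equation*}
  \bbE\exp\Bigl(\lambda\sum_{z\in F}U(z)_+\Bigr)
  \leq\exp\biggl(\lambda\sqrt{\frac{k\nrm{Q}_{1/2}}{m}}
  +\frac{\lambda^2k}{2m}\biggr).
\end{equation*}
Outside the support of $Q$ we have $U\leq0$, so monotone convergence lets us
replace $F$ by $\calZ$. Markov's inequality with
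$\lambda=\sqrt{2(m/k)\log(1/\delta)}$ now shows that, with probability at least
$1-\delta$,
\begin{equation*}
  \sum_zU(z)_+\leq
  \sqrt{\frac km}\left(\sqrt{\nrm{Q}_{1/2}}+\sqrt{2\log(1/\delta)}\right).
\end{equation*}
Together with \eqref{eq:deficit}, this proves the lemma.
\qed

\subsection{Proof of Theorem~\ref{theorem:beta}}
\label{proof:beta}

We use the notation of \eqref{eq:estimator}, and write $Q=Q^{(s)}$ and
$\Delta\eqdef\tv{\hQ-Q}$. Taking first marginals gives
$\tv{\hpi-\pi}\leq\Delta$, so by the triangle inequality
\begin{equation*}
  |\hbeta(s)-\beta(s)|\leq\Delta+\tv{\hpi\otimes\hpi-\pi\otimes\pi}
  \leq\Delta+2\tv{\hpi-\pi}\leq3\Delta .
\end{equation*}
It is thus enough to show that $\Delta\leq\alpha/3$ with probability at least
$1-\delta$.

Let $k\eqdef1+\ceil{r/s}$, so that $(k-1)s\geq r$ and $ks\leq r+2s$. Let
$A\eqdef\max\{72\,\calJ_\infty^{(s)},4608\log(2/\delta)\}$, and note that
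$A>3000$. The hypothesis on $n$ gives
$m\geq kA/\alpha^2-1\geq0.99\,kA/\alpha^2$. Consequently,
\begin{equation}
\label{eq:numerics}
  \frac km\leq\frac{\alpha}{21},
  \qquad
  \sqrt{\frac km}\left(\sqrt{\calJ_\infty^{(s)}}+\sqrt{2\log(2/\delta)}\right)
  \leq\frac{\alpha}{\sqrt{0.99}}\left(\frac1{\sqrt{72}}+\frac1{48}\right)
  \leq\frac\alpha7 .
\end{equation}

Take $Z_i=(Y_i,Y_{i+1})$, and let $\calF_i$ be generated by $(Y_j)_{j\leq i+1}$.
By the Markov property, the conditional law of $Z_i$ given $\calF_{i-k}$ is
$\nu_i(x,x')=P^{(k-1)s}(Y_{i-k+1},x)\,P^s(x,x')$. Thus
\begin{equation*}
  \bQ(x,x')=(\mu P^{(k-1)s})(x)\,P^s(x,x'),
  \qquad\text{where}\quad
  \mu\eqdef\frac1m\sum_{i=1}^me_{Y_{i-k+1}} .
\end{equation*}
A stochastic matrix does not increase total variation, so
\begin{equation*}
  \tv{\bQ-Q}=\tv{\mu P^{(k-1)s}-\pi}\leq R,
  \qquad\text{where}\quad R\eqdef\tv{\mu P^r-\pi}.
\end{equation*}
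By Lemma~\ref{lemma:empirical} and \eqref{eq:numerics}, with probability at
least $1-\delta/2$,
\begin{equation}
\label{eq:common}
  \Delta\leq R+\alpha/7 .
\end{equation}

\paragraph{Under condition (i).}
Convexity and stationarity give $\bbE R\leq\beta(r)\leq\alpha\delta/12$. By
Markov's inequality, $R\leq\alpha/6$ with probability at least $1-\delta/2$.
When \eqref{eq:common} also holds, $\Delta\leq\alpha/6+\alpha/7\leq\alpha/3$.

\paragraph{Under condition (ii).}
The distributions $\mu$ and $\hpi$ are averages over two windows of length $m$,
shifted by $k-1$ positions. Hence
$\tv{\mu-\pi}\leq k/m+\tv{\hpi-\pi}\leq k/m+\Delta$, and \eqref{eq:contraction}
gives $R\leq(k/m+\Delta)/2$. When \eqref{eq:common} holds, it rearranges to
$\Delta\leq k/m+2\alpha/7\leq\alpha/3$.
\qed

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
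approximation as a by-product.
\emph{The Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
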